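# Average Reward Policy Iteration without a Common Renewal State: τ+2 Overlapping Policies Suffice, τ+1 Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration for average-reward Markov decision processes (MDPs) is strongly polynomial when all policies quickly reach one common state. We determine how many policies actually need to meet. Suppose that any $\tau+2$ policies, started anywhere, can be stopped within $\tau$ steps so that their state distributions share mass $\omega$. We prove that Howard's algorithm then terminates within $(m-n)N\ln N$ iterations on $n$ states and $m$ state-action pairs, where $N$ depends only on $\tau$ and $\omega$. With error $\eta$ per iteration, policy iteration converges geometrically to within $2N\eta$ of the optimal gain, whatever the number of states or the smallest stationary probability. The number $\tau+2$ is exact for every $\tau$: with $\tau+1$ policies, both conclusions fail. For pairs of one-step transitions we also find a sharp threshold at Dobrushin coefficient $1/2$.

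## 1 Introduction

Policy iteration (Howard, 1960) is a basic planning method and the template for policy-based reinforcement learning. Under discounting it has two robust guarantees. It is strongly polynomial for a fixed discount factor (Ye, 2011; Hansen et al., 2013; Scherrer, 2016). Its approximate version also has an error bound that does not depend on the number of states (Bertsekas and Tsitsiklis, 1996).

For average reward, the algorithm can take exponential time (Fearnley, 2010; Zhong and Ye, 2026). The known positive results, collected in Table 1, require a structure shared by *all* policies: a renewal state (Feinberg and Huang, 2013; Akian and Gaubert, 2013), a fixed set of recurrent states (Scherrer, 2016), or a lower bound on every stationary probability (Murthy et al., 2023). None of them applies when the recurrent class moves freely with the policy. We therefore ask: how much must different policies have in common for average-reward policy iteration to be fast and stable?

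### 1.1 Challenges and Contributions

The difficulty is that bias functions are defined only up to constants. A common renewal state fixes these constants consistently for all policies. Without one, consecutive biases can still be compared, but the comparisons need not add up to progress. The bias can keep rising everywhere while the gain barely changes. We identify when this can happen.

**Drift Control across Scales.** Overlap of $\tau+2$ policies lets us join $\tau+2$ blocks of iterations on which the bias is almost constant somewhere. Reusing the joined block costs $\tau$ iterations. Block lengths therefore follow the recursion $t\mapsto(\tau+2)t-\tau$, which grows geometrically from $t=1$. This bounds the drift of the bias over long windows by the increase in gain.

**Rotating Recurrent Classes.** With $\tau+1$ policies the recursion is stuck at $t=1$, and the obstruction is real. We construct an MDP on $\tau+2$ states whose recurrent class can rotate forever under greedy updates. A binary counter then makes exponentially many of these updates strictly improving.

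Our contributions are as follows.

- Under $(\tau+2)$-wise overlap, we prove a strongly polynomial bound for Howard's algorithm and a dimension-free bound for approximate policy iteration (Theorem 1). Chains may be periodic, and every state may be transient under some policy.
- For every $\tau$, we show that $(\tau+1)$-wise overlap gives neither guarantee (Lemma 2 and Theorem 2).
- With two actions per state, we show that the worst-case number of iterations is at most $n$ for Dobrushin coefficient $\lambda\le1/2$, and exponential for every $\lambda>1/2$ (Theorem 3).

**Table 1.** Guarantees for policy iteration. The last column is the limiting loss in gain under error $\eta$ per iteration.

| Work | Condition | Iterations | Loss |
|---|---|---|---|
| Feinberg and Huang (2013) | Every action enters a fixed state with fixed probability | Strongly polynomial | – |
| Akian and Gaubert (2013) | All policies hit a fixed state in bounded mean time | Strongly polynomial | – |
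| Scherrer (2016, Theorem 7), any discount | All policies have the same recurrent states | Polynomial in size, transient times and return times | – |
| Murthy et al. (2023) | All stationary probabilities are at least $\mu_{\min}$ | Geometric rate $1-\mu_{\min}$ | $O(\eta/\mu_{\min})$ |
| **Theorem 1** | **Any $\tau+2$ policies overlap within $\tau$ steps** | $(m-n)N\ln N$ | $2N\eta$ |
| **Theorem 2, Lemma 2** | **Any $\tau+1$ policies overlap within $\tau$ steps** | $2^{\Omega(n/\tau)}$ | Does not vanish with $\eta$ |

## 2 Formulation

Consider a finite MDP with $n$ states and $m$ state-action pairs, rewards $r(s,a)$, and transition rows $P(\cdot\mid s,a)$. Let $\Pi$ be a class of stationary policies that contains all deterministic ones. By default, $\Pi$ is the class of deterministic policies. A policy $\pi$ has transition matrix $P_\pi$ and reward vector $r_\pi$. Define
$$T_\pi v=r_\pi+P_\pi v,\qquad Tv=\max_\pi T_\pi v,\qquad \operatorname{sp}(v)=\max v-\min v.$$
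Inequalities between functions are pointwise, and $\nu f=\sum_s\nu(s)f(s)$.

Let $(X_t)$ be the chain of $\pi$ started at $s$. Write $\mathcal R_\tau(\pi,s)$ for the set of laws of $X_\theta$, where $\theta\le\tau$ is a possibly randomized stopping time.

**Definition 1 (Overlap).** Let $\ell\ge2$ and $\tau\ge1$ be integers, and let $\omega\in(0,1]$. The MDP is *$(\ell,\tau,\omega)$-overlapping* if, for any pairs $(\pi_1,s_1),\dots,(\pi_\ell,s_\ell)$ with $\pi_i\in\Pi$, repetitions allowed, there are $\nu_i\in\mathcal R_\tau(\pi_i,s_i)$ such that
$$\sum_s\min_{i\le\ell}\nu_i(s)\ge\omega .$$

The *Dobrushin coefficient* $\lambda$ is the largest total variation distance between two transition rows of the MDP. If $\lambda<1$, the MDP is $(2,1,1-\lambda)$-overlapping.

An overlapping MDP is unichain, because chains started in two different recurrent classes of one policy have disjoint supports. We use two standard facts about unichain MDPs (Puterman, 1994, Chapter 8). First, each policy has a scalar gain $g_\pi$ and a bias $h_\pi$, unique up to a constant, that solve the Poisson equation
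$$h_\pi+g_\pi=T_\pi h_\pi .$$
Second, the optimal gain $g^*$ satisfies $h^*+g^*=Th^*=T_{\pi^*}h^*$ for some function $h^*$ and some deterministic $\pi^*$.

Define
$$\mathrm{gap}_\pi=h^*+g^*-T_\pi h^*\ge0,\qquad \Gamma_\pi=\max\mathrm{gap}_\pi,\qquad u_\pi=h^*-h_\pi,\qquad \epsilon_\pi=g^*-g_\pi .$$
Subtracting the two equations gives
$$u_\pi+\epsilon_\pi=\mathrm{gap}_\pi+P_\pi u_\pi. \tag{1}$$
Averaging (1) under the stationary distribution shows that $0\le\epsilon_\pi\le\Gamma_\pi$. Reading it pointwise shows that $\Gamma_\pi\le\epsilon_\pi+\operatorname{sp}(u_\pi)$.

## 3 Algorithm

### 3.1 Policy Iteration Framework

We replace a subscript $\pi_k$ by $k$, and $\pi^*$ by $*$. A sequence $\pi_0,\pi_1,\ldots$ in $\Pi$ is a run of *$\eta$-approximate policy iteration*, where $\eta\ge0$, if
$$T_{k+1}h_k\ge Th_k-\eta\qquad\text{for all }k. \tag{2}$$
For example, suppose that $h_k$ is estimated within $\eta_1$ in the supremum norm, and that $\pi_{k+1}$ is greedy for the estimate up to $\eta_2$. Then (2) holds with $\eta=2\eta_1+\eta_2$.

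*Howard's algorithm* uses deterministic policies and $\eta=0$. It keeps the current action whenever that action is greedy, and it stops when no action changes. An iteration is one change of policy. After termination we extend the run by repeating the last policy.

For the analysis, choose the additive constants successively so that $\min_s(h_{k+1}-h_k)(s)=0$. For $j\le k$, put
$$D_{j,k}=h_k-h_j\ge0,\qquad \Delta_{j,k}=g_k-g_j+(k-j)\eta .$$
Throughout the paper, $q=\tau+2$.

### 3.2 Key Analytical Ideas

#### 3.2.1 Drift Control across Scales

The normalization keeps one state fixed at each iteration. That state can change from one iteration to the next, so $\min D_{j,k}$ could be large even when the gain is nearly constant. The first lemma rules this out.

**Lemma 1 (Drift of the bias).** *Suppose that the MDP is $(q,\tau,\omega)$-overlapping. Every run of (2) satisfies, for all $j\ge0$ and $i\ge1$,*
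$$\min D_{j,\,j+q^i}\le\tau\,(2q/\omega)^{i+1}\,\Delta_{j,\,j+q^{i+1}} .$$

**Technical Novelty.** The lemma controls arbitrarily many consecutive policies, although the hypothesis concerns only $q$ at a time. A small value of $D_{j,k}$ at one state forces a small average of $D_{j,k-\tau}$ under every stopped law from that state. A whole block of iterations can therefore take the place of a single policy in the next use of the hypothesis.

#### 3.2.2 Rotating Recurrent Classes

The *core MDP* has states $c_i$, indexed by $i\in\mathbb Z_q$. Put $M=\tau+1$, write $\mathbf 1_s$ for a point mass, and define
$$\varphi_i=\frac1M\mathbf 1_{c_i}+\frac\tau M\mathbf 1_{c_{i-1}},\qquad \beta_i=\operatorname{Unif}\{c_l:l\ne i-1\}.$$
At $c_i$, action $\mathsf F$ has reward $1$ and row $\varphi_i$. Action $\mathsf B$ has reward $-M/2$ and row $\beta_i$. Using $\mathsf F$ everywhere attains the optimal gain $1$.

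**Lemma 2 (Rotation).** *The core MDP is $\bigl(\tau+1,\tau,\frac1{7(\tau+1)}\bigr)$-overlapping. Let $\pi^{(j)}$ use $\mathsf B$ only at $c_j$. Then $\pi^{(j)}$ has gain $0$, and $\pi^{(j+1)}$ is greedy for its bias. An arbitrarily small evaluation error makes $\pi^{(j+1)}$ the only greedy policy.*

**Technical Novelty.** The recurrent class of $\pi^{(j)}$ omits only $c_{j-1}$. Any $\tau+1$ of these classes meet, but all $\tau+2$ do not. Lemma 2 already shows that approximate policy iteration can stay far from optimal forever. Against Howard's algorithm, we use the rotation as the clock of a counter, and use the counter to break the ties that drive the rotation.

## 4 Assumptions

The main upper bound needs one hypothesis.

**Assumption 1.** The MDP is $(\tau+2,\tau,\omega)$-overlapping.

**Comments on Assumption 1.** Each of the following conditions implies it.

1. *A common renewal state.* Suppose that one state is hit in mean time at most $H$, from every start and under every policy. Stop on reaching it. Markov's inequality gives $\tau=\lceil2H\rceil$ and $\omega=1/2$. This is the setting of Akian and Gaubert (2013).
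2. *Overlap of any three rows.* If any three transition rows share mass $\omega$, take $\tau=1$. Shared mass is concave in each row, so $\Pi$ may contain all randomized stationary policies.
3. *Overlap of a few stationary distributions.* Suppose that the $\tau$-step laws of each policy are within $\omega/(\tau+2)$ of its stationary distribution in total variation. It then suffices that any $\tau+2$ stationary distributions share mass $2\omega$. Up to a logarithmic factor, the number of policies that must overlap is the mixing time.

The assumption is strictly weaker than a common renewal state. Let the states be the nonzero vectors of $\mathbb F_2^{D}$, and fix $1\le c<D/3$. At every state, offer one action for each linear subspace of codimension $c$, leading to a uniform nonzero point of that subspace. Three such subspaces intersect in codimension at most $3c$. Hence Assumption 1 holds with $\tau=1$ and $\omega=2^{-2c-1}$, independently of $D$. Yet every state is transient under some policy, and $\lambda\ge1-2^{-c}$.

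## 5 Theoretical Analysis

We first control the error in the bias, then derive the convergence bounds, and finally show that the hypothesis is sharp.

### 5.1 Contraction of the Bias Error

**Lemma 3 (Bias error).** *Under Assumption 1, every run of (2) satisfies*
$$\operatorname{sp}(u_{k+\tau})\le(1-\omega)\operatorname{sp}(u_k)+\frac\tau\omega\,(\epsilon_k+2\tau\eta).$$

Lemmas 1 and 3 are proved in Appendix B.

### 5.2 Convergence and Iteration Bounds

Define
$$i_0=\bigl\lceil\log_q(16\tau/\omega^2)\bigr\rceil,\qquad N=4\tau^2q\,(2q/\omega)^{i_0+1}.$$
Since $i_0+1\le3+\log_q(16/\omega^2)$, we have
$$N\le512\,q^6\,\omega^{-5}\,(2/\omega)^{\log_q(16/\omega^2)}.$$
In particular, $N=O(\tau^6)$ for fixed $\omega$.

**Theorem 1 (Main bounds).** *Suppose that Assumption 1 holds.*

*(a) Every run of $\eta$-approximate policy iteration satisfies*
$$g^*-g_k\le2\Gamma_0\,e^{-k/N}+2N\eta .$$
*If the rewards lie in $[0,1]$, then $\Gamma_0\le1+\tau/\omega$.*

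*(b) For arbitrary rewards and any initial policy, Howard's algorithm stops within $(m-n)N\ln N$ iterations.*

**Proof Sketch of Theorem 1.** While the gain is suboptimal by $\epsilon$, the maximum of $u_k$ falls by about $\epsilon$ per iteration. Lemma 1 says that $u_k$ cannot fall everywhere unless the gain increases. Thus either the gain makes progress, or $\epsilon$ is small compared with $\operatorname{sp}(u_k)$. In the second case, Lemma 3 contracts the span. A weighted sum of the two errors therefore decreases geometrically. For (b), the largest gap in use must decrease at regular intervals, and it has at most $m-n$ positive values. Appendix C contains the full proof.

### 5.3 Sharpness

**Theorem 2 ($\tau+1$ policies do not suffice).** *For all $\tau\ge1$ and $d\ge2$, there is a $\bigl(\tau+1,\tau,\frac1{7(\tau+1)}\bigr)$-overlapping MDP with $(4q+5)d+3q$ states, at most two actions per state, rewards in $[-\tau,1]$, and optimal gain $1$, with the following property. From a specified initial policy, Howard's algorithm visits at least $q(2^d-1)$ distinct policies of negative gain. No ties occur at these policies.*

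For $\tau=1$, the two theorems say that any fixed overlap of three rows suffices, whereas an overlap of two may not. The next result gives the amount of pairwise overlap that is needed.

**Theorem 3 (Dobrushin threshold).**

*(a) If $\lambda<1/2$, Howard's algorithm stops within $m-n$ iterations. The same holds for $\lambda=1/2$ when each state has at most two actions.*

*(b) For every $\lambda_0>1/2$, the instances of Theorem 2 with $\tau=1$ can be chosen with $\lambda\le\lambda_0$.*

The proofs are in Appendices D and E.

## 6 Conclusion

Average-reward policy iteration does not need a state or a measure common to all policies. It is strongly polynomial and stable under errors once every $\tau+2$ policies have a fixed overlap within $\tau$ steps. With one policy fewer, the recurrent class can rotate, and both properties are lost.

## Appendix A. Related Works

### A.1 Upper Bounds

Ye (2011) proved strong polynomiality for a fixed discount factor. Hansen et al. (2013) and Scherrer (2016) sharpened the bound. The last step of our Theorem 1(b), which turns contraction into the elimination of actions, is their argument.

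Feinberg and Huang (2013) and Akian and Gaubert (2013) use a distinguished state to reduce average reward to discounting. The latter work is closest to ours. Scherrer (2016) obtains a bound independent of the discount when the recurrent states do not depend on the policy. He describes this assumption as restrictive and leaves the general analysis open.

For approximate policy iteration with average reward, Murthy et al. (2023) prove bounds that scale with $1/\mu_{\min}\ge n$. Their bounds involve no time scale $\tau$, so neither result implies the other. Recent work on policy mirror descent also uses ratios of stationary probabilities (Arda and Eryilmaz, 2026).

The shared mass in Definition 1 is the Doeblin coefficient of $\ell$ distributions; see Makur and Singh (2024). Measuring mixing through stopping rules follows Lovász and Winkler (1995).

### A.2 Lower Bounds

Binary counters in strategy improvement go back to Friedmann (2009), and Fearnley (2010) adapted them to MDPs. Fearnley and Savani (2015) simulate iterated Boolean circuits by single-switch policy iteration. Zhong and Ye (2026) prove an exponential lower bound for Howard's algorithm on deterministic average-reward MDPs. We borrow the general ideas of counting and circuit simulation. Our gadgets are built to preserve overlap under every policy.

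## Appendix B. Drift and Bias Analysis

### B.1 Basic Inequalities

The Poisson equation and (2) give
$$h_{k+1}+g_{k+1}=T_{k+1}h_k+P_{k+1}D_{k,k+1}\ge Th_k-\eta+P_{k+1}D_{k,k+1}. \tag{3}$$
Since $Th_k\ge h_k+g_k$, we obtain
$$P_{k+1}D_{k,k+1}\le D_{k,k+1}+\Delta_{k,k+1}. \tag{4}$$
At a zero of $D_{k,k+1}$, this shows that $\Delta_{k,k+1}\ge0$. Thus $\Delta_{j,k}$ is nonnegative and additive over intervals, and $\epsilon_{k+1}\le\epsilon_k+\eta$.

Now drop the nonnegative last term of (3). For $j\le k$, we have $Th_k\ge T_jh_k=h_j+g_j+P_jD_{j,k}$. Hence
$$P_jD_{j,k}\le D_{j,k+1}+\Delta_{j,k+1}. \tag{5}$$
Similarly, $Th_k\ge T_*h_k=h^*+g^*-P_*u_k$ gives
$$u_{k+1}\le P_*u_k-\epsilon_{k+1}+\eta. \tag{6}$$
The normalization also ensures that $u_{k+1}\le u_k$.

Call a function $f\ge0$ *$c$-small* if some pair $(\pi,s)$ satisfies $\nu f\le c$ for **every** $\nu\in\mathcal R_\tau(\pi,s)$. Suppose that $f_1,\dots,f_q$ are small with constants $c_1,\dots,c_q$. Apply Assumption 1 to their witnessing pairs. This gives a measure $\mu$ of mass $\omega$ that is dominated by one stopped law from each pair. Therefore $\mu(\sum_lf_l)\le\sum_lc_l$, and
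$$\min_s\sum_lf_l(s)\le\frac1\omega\sum_lc_l. \tag{7}$$

### B.2 Proof of Lemma 1

Set $t_0=1$, $t_{i+1}=qt_i-\tau$, and $b_i=\tau(2q/\omega)^i$. By induction, $t_i\le q^i$ for all $i$. Since $q-\tau=2$, we also have $t_i\ge q^{i-1}+1$ for $i\ge1$.

We claim that, for all $i,j\ge0$,
$$D_{j,j+t_i}\ \text{ is }\ b_i\Delta_{j,j+q^i}\text{-small}. \tag{8}$$

For $i=0$, apply Lemma 4 (Appendix F) with policy $\pi_{j+1}$ and all functions equal to $D_{j,j+1}$. Its hypothesis is (4). Starting at a zero of $D_{j,j+1}$ gives (8).

Suppose that (8) holds for $i$, and write $\Delta=\Delta_{j,j+q^{i+1}}$. Split
$$D_{j,j+qt_i}=\sum_{l=0}^{q-1}D_{j+lt_i,\,j+(l+1)t_i}.$$
Since $lt_i+q^i\le q^{i+1}$, each summand is $b_i\Delta$-small. By (7), some state $s$ satisfies
$$D_{j,j+qt_i}(s)\le\frac{qb_i}{\omega}\,\Delta. \tag{9}$$

Apply Lemma 4 with policy $\pi_j$, start $s$, constant $\Delta$, and $f_t=D_{j,j+qt_i-t}$. The hypotheses follow from (5) and the monotonicity of $h_k$. We find that $D_{j,j+t_{i+1}}$ is $(qb_i/\omega+\tau)\Delta$-small. Since $qb_i/\omega+\tau\le b_{i+1}$, the induction is complete.

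For $i\ge1$ we have $qt_i\ge q^i$, and so $D_{j,j+q^i}\le D_{j,j+qt_i}$. The lemma follows from (9). ∎

### B.3 Proof of Lemma 3

Let $x$ maximize $u_{k+\tau}$. By (6) and monotonicity, Lemma 4 applies with policy $\pi^*$, constant $\eta$, and $f_t=-u_{k+\tau-t}$. It gives
$$u_{k+\tau}(x)\le\nu u_k+\tau\eta\qquad\text{for all }\nu\in\mathcal R_\tau(\pi^*,x). \tag{10}$$

Consider the decomposition
$$v:=u_k-\min u_{k+\tau}=\sum_{j=k}^{k+\tau-1}D_{j,j+1}+\bigl(u_{k+\tau}-\min u_{k+\tau}\bigr).$$
Each $D_{j,j+1}$ is $\tau\Delta_{j,j+1}$-small by (8). By (1), $P_{k+\tau}u_{k+\tau}\le u_{k+\tau}+\epsilon_{k+\tau}$. Lemma 4, started at a minimizer, then shows that the last summand is $\tau\epsilon_{k+\tau}$-small. These $\tau+1$ constants sum to
$$c=\tau(\Delta_{k,k+\tau}+\epsilon_{k+\tau})=\tau(\epsilon_k+\tau\eta).$$

Apply Assumption 1 to the $\tau+1$ witnessing pairs together with $(\pi^*,x)$. We obtain $\nu\in\mathcal R_\tau(\pi^*,x)$ and a measure $\mu\le\nu$ of mass $\omega$ such that $\mu v\le c$. It follows that $\min v\le c/\omega$, and hence $\max v\le\operatorname{sp}(u_k)+c/\omega$. Therefore
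$$\nu v=\mu v+(\nu-\mu)v\le c+(1-\omega)\Bigl(\operatorname{sp}(u_k)+\frac c\omega\Bigr)=(1-\omega)\operatorname{sp}(u_k)+\frac c\omega .$$
By (10), $\operatorname{sp}(u_{k+\tau})\le\nu v+\tau\eta$. Using $\tau\eta\le\tau^2\eta/\omega$ finishes the proof. ∎

## Appendix C. Convergence Analysis

We prove Theorem 1. Define
$$L=q^{i_0},\qquad W=\tau q^{i_0+1},\qquad C=\tau(2q/\omega)^{i_0+1},\qquad\Lambda=2C/L .$$
Then $L\ge16\tau/\omega^2$, $\Lambda\ge24$, and $N=2\Lambda W=4\tau qC$. We use the potential
$$\Phi_k=\frac{2\operatorname{sp}(u_k)}L+\Lambda\epsilon_k .$$

Fix a window $[j,j+W]$ and abbreviate
$$x=\frac{\operatorname{sp}(u_j)}L,\quad x'=\frac{\operatorname{sp}(u_{j+W})}L,\quad\epsilon=\epsilon_j,\quad\epsilon'=\epsilon_{j+W},\quad\Delta=\Delta_{j,j+W}=\epsilon-\epsilon'+W\eta .$$
Since $\epsilon_{k+1}\le\epsilon_k+\eta$, every $k$ in the window satisfies
$$\epsilon'-W\eta\le\epsilon_k\le\epsilon+W\eta=\epsilon'+\Delta. \tag{11}$$

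**Gain error.** Taking maxima in (6) for $L$ successive steps gives
$$\max u_{j+L}\le\max u_j-\sum_{k=j+1}^{j+L}\epsilon_k+L\eta .$$
By Lemma 1, $\max u_{j+L}\ge\min u_j-C\Delta$. Combine these two bounds, use (11), and divide by $L$:
$$\epsilon'\le x+\frac\Lambda2\Delta+2W\eta. \tag{12}$$

**Bias error.** Apply Lemma 3 a total of $W/\tau$ times. We have $(1-\omega)^{W/\tau}\le e^{-16}\le1/8$ and $\tau/\omega^2\le L/16$. With (11), this gives
$$x'\le\frac x8+\frac{\epsilon'+\Delta+2\tau\eta}{16}. \tag{13}$$

**Decrease of the potential.** By (12) and $\Lambda/2\ge1$,
$$\Lambda\Delta\ge\epsilon'+\Delta-x-2W\eta .$$
Together with (13), this yields
$$
\begin{aligned}
\Phi_{j+W}-\Phi_j&=2x'-2x-\Lambda\Delta+\Lambda W\eta\\
&\le-\tfrac34x-\tfrac78(\epsilon'+\Delta)+(\Lambda+3)W\eta\\
&\le-\frac{\Phi_j}{2\Lambda}+(\Lambda+3)W\eta .
\end{aligned}
$$
The last line uses $\epsilon'+\Delta\ge\epsilon$ and $\Phi_j/(2\Lambda)=x/\Lambda+\epsilon/2$.

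By (1) and Lemma 5, $\operatorname{sp}(u_0)\le\tau\Gamma_0/\omega$. Hence $\Phi_0\le\frac32\Lambda\Gamma_0$. Iterating over $l$ windows gives
$$\Phi_{lW}\le\tfrac32\Lambda\Gamma_0\,e^{-l/(2\Lambda)}+2\Lambda(\Lambda+3)W\eta. \tag{14}$$

**Part (a).** Take $l=\lfloor k/W\rfloor$. Then
$$\epsilon_k\le\frac{\Phi_{lW}}\Lambda+W\eta\le\tfrac32e^{1/48}\,\Gamma_0e^{-k/N}+(2\Lambda+7)W\eta\le2\Gamma_0e^{-k/N}+2N\eta .$$
For rewards in $[0,1]$, Lemma 5 gives $\operatorname{sp}(h^*)\le\tau/\omega$. Thus $\Gamma_0\le1+\tau/\omega$.

**Part (b).** Here $\eta=0$. We have $\Gamma_k\le\epsilon_k+\operatorname{sp}(u_k)\le L\Phi_k/2$. Put $J=\lceil2\Lambda\ln(2C)\rceil$. Applying (14) to the run started at $\pi_k$ gives
$$\Gamma_{k+JW}\le\tfrac32C\,e^{-J/(2\Lambda)}\,\Gamma_k\le\tfrac34\Gamma_k .$$
For a deterministic policy, $\Gamma_\pi$ is the gap of one state-action pair. Every state has an action of zero gap, so $\Gamma_\pi$ takes at most $m-n$ positive values. Hence $\Gamma_k=0$ for some $k\le(m-n)JW$.

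At that point $u_k$ is constant by Lemma 5. So $\pi_k$ is greedy for its own bias, and the algorithm stops. Finally, $N\ge12C$ implies $JW\le N\ln(2C)+N\le N\ln N$. ∎

## Appendix D. Lower Bound Analysis

Core and layer indices are taken modulo $q=M+1$.

### D.1 Overlap

Consider any MDP that contains the core states and has the following properties for some $0\le p\le1/3$:

- At $c_i$, action $\mathsf F$ has row $\varphi_i$, and action $\mathsf B$ has a row that dominates $(1-p)\beta_i$.
- Every other row dominates $(1-p)\varphi_i$ or $(1-p)\beta_i$ for some $i$.

Fix a deterministic policy and a starting state. We claim that all core states, with at most one exception, are each hit within $\tau$ steps with probability at least $(1-p)^2/(eM)\ge1/(7M)$.

If the first row dominates $(1-p)\beta_i$, one step suffices. Otherwise it dominates some $(1-p)\varphi_i$. Note that $(\tau/M)^\tau\ge1/e$, and distinguish two cases.

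- One of $c_{i-1},\dots,c_{i-\tau+1}$ uses $\mathsf B$. The first such state is reached within $\tau-1$ steps with probability at least $(1-p)/e$. The next step reaches each of $M$ core states with probability at least $(1-p)/M$.
- None of them uses $\mathsf B$. Then each of $c_{i-1},\dots,c_{i-\tau}$ is hit with probability at least $(1-p)/e$, and $c_i$ is hit with probability at least $(1-p)/M$.

This proves the claim. Any $\tau+1$ pairs exclude at most $\tau+1$ of the $\tau+2$ core states. Stop every chain on reaching one fixed remaining state, or at time $\tau$. The MDP is thus $(\tau+1,\tau,1/(7M))$-overlapping.

### D.2 Proof of Lemma 2

Fix $j$ and a number $g\le0$. Put $a=(1-g)M/\tau>1$, and define
$$h(c_{j+\ell})=\ell a\quad(0\le\ell\le M),\qquad U_i=1-g+\varphi_ih,\qquad V_i=\beta_ih. \tag{15}$$
We call $\ell$ the *position* of the index $i=j+\ell$. Direct calculation gives
$$
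\begin{array}{lll}
\ell=0:& U_i=\dfrac{\tau q}{M}\,a=\Bigl(M-\dfrac1M\Bigr)a,& V_i=\dfrac{\tau a}2,\\[3mm]
1\le\ell\le M:& U_i=\ell a,& V_i=\dfrac{qa}2-\dfrac{(\ell-1)a}M .
\end{array} \tag{16}
$$

Write $Q=r+Ph$ for the action values, and now take $g=0$. Then $Q(c_i,\mathsf F)=U_i$ and $Q(c_i,\mathsf B)=V_i-M/2$. By (16), the pair $(0,h)$ solves the Poisson equation of $\pi^{(j)}$. The difference $Q(c_i,\mathsf B)-Q(c_i,\mathsf F)$ is zero in position $1$ and negative in all other positions. Hence $\pi^{(j+1)}$ is greedy.

The state $c_{j+2}$ belongs to the support of $\beta_{j+1}$ but not to that of $\varphi_{j+1}$. Slightly overestimating $h(c_{j+2})$ therefore breaks the only tie in favor of $\mathsf B$. The overlap follows from Section D.1 with $p=0$. ∎

### D.3 A Counter

We use $q$ layers of NOR gates, arranged in a cycle. Each gate $v$ has a set $\mathrm{In}(v)$ of inputs in the preceding layer. For each bit $0\le b<d$, every layer has gates $X_b$ and $\bar X_b$. We write $X_{i,b}$ when the layer matters. The following table lists all gates.

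| Layer | Gate | Inputs in the preceding layer |
|---|---|---|
| $1,\dots,q-1$ | $X_b$ | $\bar X_b$ |
| $1,\dots,q-1$ | $\bar X_b$ | $X_b$ |
| $q-2$ | $Z_b$ | $X_0,\dots,X_{b-1}$ |
| $q-1$ | $Y_b^{00}$ | $X_b,\ Z_b$ |
| $q-1$ | $Y_b^{10}$ | $\bar X_b,\ Z_b$ |
| $q-1$ | $Y_b^{01}$ | $X_b,\ X_0,\dots,X_{b-1}$ |
| $q-1$ | $Y_b^{11}$ | $\bar X_b,\ X_0,\dots,X_{b-1}$ |
| $0$ | $X_b$ | $Y_b^{00},\ Y_b^{11}$ |
| $0$ | $\bar X_b$ | $Y_b^{01},\ Y_b^{10}$ |

Each gate has at most $d$ inputs. Let $\mathcal C_0=\{X_{0,b}:b<d\}$. Let $\mathcal C_{t+1}$ consist of the gates in layer $t+1$ that have no input in $\mathcal C_t$. We say that the gates of $\mathcal C_t$ *fire* at time $t$.

Layers $1,\dots,q-1$ copy the bits and their complements. Subtracting one from a binary number flips bit $b$ exactly when all lower bits are zero. Call this condition the borrow. The gate $Y_b^{\alpha\alpha'}$ fires exactly when the bit is $\alpha$ and the borrow is $\alpha'$. Layer $0$ therefore computes the exclusive or of bit and borrow, together with its complement.

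Consequently, for $0\le t<q2^d$, the firing $X$ gates encode
$$x_t=2^d-1-\lfloor t/q\rfloor .$$
With $K=q(2^d-1)$, this says that
$$qx_t-(t\bmod q)=K-t. \tag{17}$$

### D.4 The MDP

Fix $0<p\le1/3$, and set
$$\rho=\frac M2+\frac{p(\tau-1)}2,\qquad\rho'=\rho+\frac{p(\tau-1)}\tau,\qquad\kappa=1+\rho+p+p^2+p^3,$$
$$\xi=\frac{p^3}{4dq2^d},\qquad\psi_b=\frac{p^22^{b-d}}4 .$$

The states are the core states, the gates, two reference states $w_i,w_i'$ for each layer, and two delay states $I_{i,b},O_{i,b}$ for each layer and bit. The delay states hold a bit for two iterations, so that the core can read it.

| State | Action | Reward | Transition row |
|---|---|---|---|
| $c_i$ | $\mathsf F$ | $1$ | $\varphi_i$ |
| $c_i$ | $\mathsf B$ | $-\rho+\xi\,((i-2)\bmod q)$ | $(1-p)\beta_i+p\operatorname{Unif}\{O_{i-2,b}:b<d\}$ |
| gate $v$ of layer $i$ | $\mathsf F$ | $1$ | $\varphi_i$ |
| gate $v$ of layer $i$ | $\mathsf B$ | $-\rho'$ | $(1-p)\beta_i+p\operatorname{Unif}(\mathrm{In}(v)\cup\{w_{i-1}\})$ |
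| $w_i$ | only action | $1$ | $\varphi_i$ |
| $w_i'$ | only action | $-p$ | $(1-p)\varphi_i+p\mathbf 1_{w_i}$ |
| $I_{i,b}$ | read | $-p$ | $(1-p)\varphi_i+p\mathbf 1_{X_{i,b}}$ |
| $I_{i,b}$ | skip | $-5p/4$ | $(1-p)\varphi_i+p\mathbf 1_{w_i}$ |
| $O_{i,b}$ | read | $0$ | $(1-p)\varphi_i+p\mathbf 1_{I_{i,b}}$ |
| $O_{i,b}$ | skip | $-\psi_b$ | $(1-p)\varphi_i+p\mathbf 1_{w_i'}$ |

There are $(4q+5)d+3q$ states. The rewards lie in $[-\tau,1]$, since $1\le\rho\le\rho'\le\tau$. Using $\mathsf F$ throughout the core gives the optimal gain $1$. Section D.1 gives the required overlap, and in particular the MDP is unichain.

For $2\le t\le K+2$, let $j=t\bmod q$ and define $\pi_t$ as follows.

- Use $\mathsf B$ at $c_j$ and at the gates of $\mathcal C_t$.
- Skip at $I_{j-1,b}$ and at $O_{j-1,b}$ if $X_{j-1,b}\in\mathcal C_{t-1}$.
- Skip at $O_{j-2,b}$ if $X_{j-2,b}\in\mathcal C_{t-2}$.
- Use $\mathsf F$ or read at all other states that have a choice.

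### D.5 Proof of Theorem 2

Fix $2\le t\le K+1$, and put
$$y=\xi(K-t+2)\in\Bigl(0,\frac{p^3}{4d}\Bigr),\qquad g=-\frac y\kappa .$$
We show that $\pi_t$ has gain $g$ and that $\pi_{t+1}$ is its unique greedy policy. The run from $\pi_2$ then visits $K$ policies with distinct negative gains, which proves the theorem.

Define $h$ on the core by (15). Extend it through $h=T_{\pi_t}h-g$, in this order: the states $w_i$, the gates using $\mathsf F$, the gates using $\mathsf B$, and then the states $w_i'$, $I_{i,b}$ and $O_{i,b}$. Each value depends only on earlier ones. Write $Q=r+Ph$.

The state $w_i$ and the gates of layer $i$ that use $\mathsf F$ all have value $U_i$. Action $\mathsf F$ has action value $U_i+g$, both at $c_i$ and at the gates of layer $i$. By (16), the Poisson equation thus holds everywhere except possibly at $c_j$. We check that state last.

**Gates.** Let $A(v)=Q(v,\mathsf B)-Q(v,\mathsf F)$. If $v$ lies in layer $i$ and has no input in $\mathcal C_t$, then
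$$A(v)=-\rho'-g+(1-p)V_i+pU_{i-1}-U_i. \tag{18}$$
Only gates in position $1$ can have an input in $\mathcal C_t$.

In position $1$, equation (16) gives $(1-p)V_i+pU_{i-1}-U_i=(1-g)\rho'$. So (18) equals $A_0=-g(1+\rho')$. Since $1+\rho'\le\kappa$, we have $0<A_0\le y$. Compare the other positions with position $1$.

- In positions $2,\dots,M$, neither $V_i$ nor $U_{i-1}$ is larger, and $U_i$ is larger by at least $a$.
- In position $0$, $V_i$ is smaller by $a$, $U_{i-1}$ is larger by $a/M\le a/2$, and $U_i$ is larger by at least $a/2$. The change in (18) is at most $-\frac23a+\frac16a-\frac12a=-a$.

In both cases $A(v)\le y-a\le-1/2$, so $\mathsf F$ is strictly preferred. In particular, every gate of $\mathcal C_t$ has value $U_j-G$, for one common number $G\ge1/2$.

Now let $v$ be in position $1$. If it has no input in $\mathcal C_t$, then $A(v)=A_0>0$. Otherwise,
$$A(v)\le A_0-\frac{pG}{d+1}\le y-\frac p{2(d+1)}<0 .$$
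Hence the gates that prefer $\mathsf B$ are exactly those of $\mathcal C_{t+1}$.

**Delay states.** We have
$$Q(I_{i,b},\text{read})-Q(I_{i,b},\text{skip})=\frac p4-p\bigl(U_i-h(X_{i,b})\bigr).$$
This is negative if $X_{i,b}\in\mathcal C_t$, and positive otherwise, in agreement with $\pi_{t+1}$.

Put $E_{i,b}=h(w_i')-h(I_{i,b})$. Under $\pi_t$,
$$E_{i,b}=\begin{cases}pG&\text{if } i=j\text{ and }X_{j,b}\in\mathcal C_t,\\ p/4&\text{if } i=j-1\text{ and }X_{j-1,b}\in\mathcal C_{t-1},\\0&\text{otherwise.}\end{cases}$$
Moreover,
$$Q(O_{i,b},\text{read})-Q(O_{i,b},\text{skip})=\psi_b-pE_{i,b}.$$
Since $0<\psi_b\le p^2/8$, this is negative in the first two cases and positive in the third. This also agrees with $\pi_{t+1}$.

The transition table gives $h(w_i')=\varphi_ih-(1+p)g$, and therefore
$$h(O_{i,b})=\varphi_ih-(1+p+p^2)g-E'_{i,b}.$$
Here $E'_{i,b}=\psi_b$ if $O_{i,b}$ skips, and $E'_{i,b}=pE_{i,b}$ if it reads. In particular, $E'_{i,b}\ge0$. For $l\in\{1,2\}$, the number $E'_{j-l,b}$ equals $\psi_b$ times bit $b$ of $x_{t-l}$.

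**Core states.** Substituting these values gives
$$Q(c_i,\mathsf B)=-\rho+(1-p)V_i+p\bigl(U_{i-2}-1+g\bigr)-(p+p^2+p^3)g-y_i,$$
where
$$y_i=\frac pd\sum_bE'_{i-2,b}-\xi\,((i-2)\bmod q).$$
Since $p\psi_b/d=\xi q2^b$, equation (17) gives $y_j=y$ and $y_{j+1}=y-\xi$. For every $i$ we have $y_i\ge-\xi M$.

- *Position $0$.* Here $V_i=\tau a/2$ and $U_{i-2}=\tau a$, so $(1-p)V_i+p(U_{i-2}-1+g)=(1-g)\rho$. Hence
$$Q(c_j,\mathsf B)=-(\kappa-1)g-y=g .$$
Since $h(c_j)=0$, this is the missing Poisson equation. Thus $g$ and $h$ are the gain and bias of $\pi_t$. Also $Q(c_j,\mathsf F)=U_j+g>g$, so $c_j$ switches to $\mathsf F$.
- *Position $1$.* Both $V_i$ and $U_{i-2}$ exceed their values in position $0$ by $a$. Hence
$$Q(c_{j+1},\mathsf B)=g+a+\xi>g+a=Q(c_{j+1},\mathsf F),$$
and $c_{j+1}$ switches to $\mathsf B$.
- *Positions $2,\dots,M$.* Neither $V_i$ nor $U_{i-2}$ exceeds its value in position $1$. Hence
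$$Q(c_i,\mathsf B)\le g+a+y+\xi M<g+2a\le Q(c_i,\mathsf F).$$

All comparisons are strict, and together they select $\pi_{t+1}$. ∎

## Appendix E. Dobrushin Threshold Analysis

We prove Theorem 3.

**Part (a).** Let $x$ maximize $u_k$ and let $z$ minimize it. By (1),
$$\operatorname{sp}(u_k)=\mathrm{gap}_k(x)-\mathrm{gap}_k(z)+(P_ku_k)(x)-(P_ku_k)(z)\le\Gamma_k+\lambda\operatorname{sp}(u_k). \tag{19}$$
The greedy inequality $T_{k+1}h_k\ge T_*h_k$ then gives
$$\mathrm{gap}_{k+1}\le(P_*-P_{k+1})u_k\le\lambda\operatorname{sp}(u_k)\le\frac\lambda{1-\lambda}\Gamma_k. \tag{20}$$
If $\lambda<1/2$, each positive $\Gamma_k$ is followed by a strictly smaller value. As in Appendix C, the algorithm stops within $m-n$ iterations.

Now let $\lambda=1/2$, with at most two actions per state. By (20), $\Gamma_k$ is nonincreasing. Let $H_k=\{s:\mathrm{gap}_k(s)=\Gamma_k\}$, and suppose that $\Gamma_{k+1}=\Gamma_k>0$.

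At any $s\in H_{k+1}$, all inequalities in (20) are equalities. The first equality says that the two actions at $s$ are tied. The algorithm therefore keeps its action, and $s\in H_k$. The second equality shows that the row of this action minimizes the expectation of $u_k$ among all rows.

The third equality gives $\operatorname{sp}(u_k)=2\Gamma_k$. Then (19) forces $x\in H_k$ and $(P_ku_k)(x)>(P_ku_k)(z)$. So the row used at $x$ is not a minimizer, and $x\notin H_{k+1}$. We conclude that $H_{k+1}\subsetneq H_k$.

Thus each iteration either lowers the largest gap or shrinks the set on which it is attained. In both cases an action of positive gap is abandoned permanently. There are at most $m-n$ such actions.

**Part (b).** For $\tau=1$, each $\varphi_i$ and each $\beta_i$ is uniform on two of the three core states. Any two rows of the MDP in Section D.4 therefore share mass at least $(1-p)/2$. So $\lambda\le(1+p)/2$, and we take $p=\min\{1/3,\,2\lambda_0-1\}$. ∎

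## Appendix F. Auxiliary Lemmas

**Lemma 4.** *Let $c\ge0$. Suppose that the functions $f_0,\dots,f_\tau$ satisfy $f_t\ge f_\tau$ and $P_\pi f_{t+1}\le f_t+c$ for all $t<\tau$. Then, for every state $s$ and every $\nu\in\mathcal R_\tau(\pi,s)$,*
$$\nu f_\tau\le f_0(s)+\tau c .$$

*Proof.* The process $f_t(X_t)-tc$ is a supermartingale. For a stopping time $\theta\le\tau$, optional stopping gives
$$\mathbb E f_\tau(X_\theta)\le\mathbb E f_\theta(X_\theta)\le f_0(s)+\tau c .\qquad∎$$

**Lemma 5.** *Under Assumption 1, suppose that $v+\gamma=f+P_\pi v$ for some $\pi\in\Pi$ and some scalar $\gamma$. Then $\operatorname{sp}(v)\le(\tau/\omega)\operatorname{sp}(f)$.*

*Proof.* Averaging under the stationary distribution shows that $\min f\le\gamma\le\max f$. Let $x$ maximize $v$ and let $z$ minimize it. Choose $\nu\in\mathcal R_\tau(\pi,x)$ and $\nu'\in\mathcal R_\tau(\pi,z)$ that share mass $\omega$. Then $\nu v-\nu'v\le(1-\omega)\operatorname{sp}(v)$.

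Lemma 4, applied to the constant sequences $-v$ and $v$, gives
$$\nu v\ge v(x)-\tau(\max f-\gamma),\qquad\nu'v\le v(z)+\tau(\gamma-\min f).$$
Hence $\operatorname{sp}(v)\le\tau\operatorname{sp}(f)+(1-\omega)\operatorname{sp}(v)$. ∎

## Appendix G. Limitations and Future Work

The number $\tau+2$ is exact, but we do not claim that $N$ is. It is quasi-polynomial in $1/\omega$, and we do not know whether this is necessary. When a common renewal state exists, the bound of Akian and Gaubert (2013) has better dependence on the hitting time and also covers turn-based games, which we do not treat.

Our sharpness results concern worst cases over classes of MDPs and use a specified initial policy. Assumption 1 is not necessary for an individual instance to be easy. The case $\lambda=1/2$ with more than two actions per state remains open. Finally, Theorem 1(a) measures errors in the supremum norm, and an extension to mean-square errors would be useful for function approximation.
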